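# Exact convergence conditions and convergence speed for the RejectIndex selection rule

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the interval branch-and-bound method that subdivides the box with the largest *RejectIndex*, computed from estimates $f_k$ of the global minimum $f^*$, on problems with a stationary global minimizer. With the cut-off test and a zero convergent inclusion function, $\liminf f_k\le f^*$ ensures convergence to global minimizer points. Every prescribed sequence violating this condition fails on some smooth problem. Without accelerating devices, we give a criterion that is exact on each nonconstant problem, for isotone, zero convergent inclusion functions and nondecreasing estimates $f_k\le f^*$.

Suppose further that the gradient is Lipschitz continuous, and that the enclosures are isotone, with first order widths and second order accurate midpoints. Then a new estimate, which needs no knowledge of $f^*$, finds an $\varepsilon$-optimal point in $O(\int_X(f-f^*+\varepsilon)^{-n/2}dx)$ iterations. On nondegenerate problems the best function value thus converges linearly. On an explicit convex problem in any dimension $n\ge2$, no estimate satisfying the conditions of Csendes (2001, 2004) achieves this.

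**Keywords:** Global optimization, interval methods, interval selection, RejectIndex, convergence speed

## 1. Introduction

We are concerned with the problem

$$\min_{x\in X}f(x),\tag{1}$$

where the search region is scaled to $X=[0,1]^n$. The global minimum is denoted by $f^*$. Following Csendes (2001), we suppose that it is attained at a stationary point $x^*$.

For an interval or a box $Y$, let $m(Y)$ be its midpoint and $w(Y)$ the length of its longest edge. An *inclusion function* assigns to every box $Y\subseteq X$ an interval $F(Y)=[\underline F(Y),\overline F(Y)]$ containing the range of $f$ over $Y$. We suppose that $w(F(Y))>0$ for all boxes that occur.

Let $\mathcal D$ be the tree of boxes obtained from $X$ by repeatedly halving the first of the longest edges. A box of $\mathcal D$ has a width $w=2^{-\ell}$, and its edges have length $w$ or $w/2$.

**Definition 1.** $F$ is *isotone* if $F(Y)\subseteq F(Z)$ whenever $Y\subseteq Z$. It is *zero convergent* if $w(F(Y))\to0$ as $w(Y)\to0$. The latter property makes $f$ continuous.

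**Definition 2.** $F$ has *linear width* if there are $a,b>0$ such that $a\,w(Y)\le w(F(Y))\le b\,w(Y)$ for all $Y\in\mathcal D$.

**Definition 3.** Problem (1) is *nondegenerate* if its set $X^*$ of global minimizers is finite, and $f(x)-f^*$ lies between two positive multiples of $\operatorname{dist}(x,X^*)^2$ on $X$.

Boxes are selected by the RejectIndex

$$p(t,Y)=\frac{t-\underline F(Y)}{\overline F(Y)-\underline F(Y)},$$

where $t$ is an estimate of $f^*$. The termination criterion is omitted for the analysis.

**Algorithm**

**Step 1** Set $L:=\{X\}$, $\tilde f:=f(m(X))$ and $k:=1$.

**Step 2** Determine a real number $f_k$. Remove from $L$ the *leading box* $A_k$, which maximizes $p(f_k,\cdot)$. In case of a tie, take the box entered first.

**Step 3** Halve the first of the longest edges of $A_k$. Evaluate $F$ on both halves and $f$ at their midpoints. Let $\tilde f$ be the smallest value of $f$ found so far.

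**Step 4** Enter the halves in $L$, the lower one first, and apply the accelerating devices in use.

**Step 5** Set $k:=k+1$ and return to Step 2.

The *cut-off test* deletes all boxes with $\underline F(Y)>\tilde f$. Before it, the monotonicity test, the concavity test and the interval Newton step (expanded at the midpoint) may delete a new box or replace it by finitely many subboxes. These are evaluated as in Step 3. None of the devices loses $x^*$.

We write $L_k$ and $\tilde f_k$ for the list and the upper bound at the start of iteration $k$, and $\underline f_k=\min_{Y\in L_k}\underline F(Y)$. Thus $\underline f_k\le f^*\le\tilde f_k$. The choice $f_k=\underline f_k$ gives the Moore–Skelboe rule, which selects a box with the smallest lower bound. We say that the algorithm *converges* if every accumulation point of the leading boxes is a global minimizer.

The indicator $p(f^*,Y)$ originates with Casado and García (1998). The main result of Csendes (2001, Theorem 3) concerns isotone, zero convergent inclusion functions and the above devices. It gives

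$$f_k\to f^*,\qquad f_k\ge f^*\ \text{ for all large }k\tag{2}$$

as a necessary and sufficient condition of convergence. Later Csendes (2004) proved convergence when, for a fixed $0<\lambda<1$,

$$\underline f_k\le f_k<\underline f_k+\lambda(\tilde f_k-\underline f_k)\quad\text{for all }k,\tag{3}$$

and showed that $\lambda=1$ is not admissible. Kreinovich and Csendes (2001) gave a theoretical motivation for the form of the indicator. Selection rules for constrained problems were studied by Markót et al. (2006) and Neveu et al. (2016). To our knowledge, the speed advantage of the RejectIndex rule has so far been shown only by experiments.

In Section 2.1 we replace (2) and (3) by the exact condition $\liminf f_k\le f^*$. In particular, (2) is sufficient but not necessary when the cut-off test is used. We also determine how far nondecreasing estimates may stay below $f^*$ when no device is used. Sections 2.2 and 2.3 bound the speed of $\tilde f_k\to f^*$ under the regularity assumption of Definition 4, first for $f_k=f^*$ and then for a new estimate. Section 3 gives a problem on which the new estimate converges linearly, while (2) and (3) permit at best polynomial convergence.

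Several of the tools have precedents:

- Integrals were used to count the steps of Lipschitz optimization by Hansen et al. (1991) and Bachoc et al. (2021); see also Zhao (2026).
- Targets below the best known value go back to Kushner (1964). Calvin and Žilinskas (2000) and Calvin et al. (2018) let the margin shrink to speed up the P-algorithm.
- Gutmann (2001) obtained convergence of a radial basis function method from infinitely many sufficiently low targets.
- Margins adjusted to the observed progress occur in level methods (Goffin and Kiwiel, 1999).
- Munos (2011) and Bartlett et al. (2019) adapt to unknown smoothness by other selection rules, without verified bounds.

## 2. Theoretical results

### 2.1. Conditions of convergence

We first note that $w(A_k)\to0$ for any choice of the estimates. Along a line of descendants of a box of width $w$, each bisection reduces one edge longer than $w/2$ to at most $w/2$, as long as such an edge exists. So $n$ generations at least halve the width. Each generation is finite, and no box is selected twice, which proves the claim.

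**Theorem 1.** Let the algorithm use the cut-off test, with or without the other devices.

1. If $F$ is zero convergent, then for arbitrary estimates $f_k$, every accumulation point $x$ of the leading boxes satisfies
$$f(x)=\lim_k\tilde f_k\le\max\{f^*,\ \liminf_k f_k\}.$$
In particular, the algorithm converges if
$$\liminf_k f_k\le f^*.\tag{4}$$
2. Let a number $f^*$ and a sequence $\{f_k\}$ violating (4) be given. Then there is a $C^\infty$ function with minimum $f^*$ at an interior point, and an isotone, zero convergent inclusion function of linear width, for which the leading boxes converge to a nonoptimal point.

*Proof.* 1. Let $\tilde f_\infty\ge f^*$ be the limit of the nonincreasing sequence $\tilde f_k$. The cut-off test and the update of $\tilde f$ give

$$\underline F(Y)\le\tilde f_k\le\overline F(Y)\qquad(Y\in L_k).$$

Since $w(F(A_k))\to0$, both endpoints of $F(A_k)$ tend to $\tilde f_\infty$. Hence $f(x)=\tilde f_\infty$.

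Suppose that $\max\{f^*,\liminf f_k\}<t<\tilde f_\infty$ for some $t$, and put $d=\tilde f_\infty-f^*$. Let $Z_k\in L_k$ contain $x^*$. Then $\underline F(Z_k)\le f^*$ and $w(F(Z_k))\ge d$, so

$$p(f_k,Z_k)\ge-\max\{f^*-f_k,0\}/d.$$

There are infinitely many $k$ with $f_k<t<\underline F(A_k)$ and $w(F(A_k))<d$. For these,

$$p(f_k,A_k)<-(t-f_k)/d<-\max\{f^*-f_k,0\}/d.$$

This contradicts the choice of $A_k$.

2. Choose $v$ with $f^*<v<\liminf f_k$, and let $\sigma(Y)$ be the sum of the edge lengths of $Y$. We use

$$F(Y)=f(m(Y))+\Lambda\sigma(Y)[-1,1],$$

where $\Lambda>0$ is a Lipschitz constant of $f$ in the $1$-norm. This is a zero convergent inclusion function of linear width. It is isotone, because $Y\subseteq Z$ implies $\|m(Y)-m(Z)\|_1\le(\sigma(Z)-\sigma(Y))/2$.

First run the algorithm without devices on the constant function $v$. Then

$$p(f_k,Y)=\frac12+\frac{f_k-v}{2\Lambda\sigma(Y)},$$

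so the run does not depend on $\Lambda$. From some index $j$ on, $f_k>v$ and a box with the smallest $\sigma$ is selected. Hence $A_j\supset A_{j+1}\supset\cdots$.

Let $Z$ be the half of $A_j$ other than $A_{j+1}$. Only finitely many generated midpoints lie in its interior. Choose a closed ball in that interior which avoids them. Let $f$ be a $C^\infty$ function that equals $v$ outside the ball and has minimum $f^*$.

This $f$ equals $v$ near the midpoint of every box of the first run. On such a box, any enclosure of the gradient contains the zero vector, and any enclosure of the Hessian contains the zero matrix. So the monotonicity and concavity tests do not act. The Newton step gives no reduction, since its linear systems include $0\cdot(x-m(Y))=0$. The cut-off test does not act either, since $\underline F(Y)<v=\tilde f$. By induction, the run on $f$ coincides with the first run. Its limit point lies in $A_{j+1}$, where $f=v>f^*$. □

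**Corollary 1.** With the cut-off test and a zero convergent $F$, the algorithm converges if, for some $0\le\lambda<1$, the inequality $f_k\le\underline f_k+\lambda(\tilde f_k-\underline f_k)$ holds for infinitely many $k$.

*Proof.* Theorem 1 gives $\tilde f_\infty\le(1-\lambda)f^*+\lambda\tilde f_\infty$, and so $\tilde f_\infty=f^*$. □

**Remark 1.** The left inequality of (3) can therefore be dropped, and the right one is needed only along an arbitrarily sparse subsequence. The proof of Theorem 1 also works when $\tilde f$ is updated from the values $\overline F(Y)$, as in Csendes (2001). That paper already observes, after its Theorem 1, that the cut-off test may produce convergence without $f_k\to f^*$.

Without the cut-off test, the distance of the estimates from $f^*$ matters. To measure it we count boxes.

**Lemma 1.** Let $\varphi$ be positive and continuous on $X$. The number of boxes $Y\in\mathcal D$ such that $\varphi(x)\le w(Y)$ for all $x\in Y$ is at most $n2^{n+1}\int_X\varphi^{-n}dx$.

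*Proof.* The number equals $\int_X\sum_{Y\ni x}\operatorname{vol}(Y)^{-1}dx$, where the sum runs over these boxes. Almost every $x$ lies in exactly $n$ boxes of $\mathcal D$ of width $2^{-\ell}$, each of volume at least $2^{-n(\ell+1)}$. The integrand is therefore at most

$$n2^n\sum_{\ell:\,2^{-\ell}\ge\varphi(x)}2^{n\ell}\le n2^{n+1}\varphi(x)^{-n}.\qquad\square$$

Let $N(t,T)$ be the number of boxes $Y\in\mathcal D$ with $p(t,Y)\ge-T$. For $t<f^*$ put

$$I(t)=\int_X\frac{dx}{(f(x)-t)^n},$$

and for $t\ge f^*$ put $I(t)=\infty$.

**Theorem 2.** Let $f$ be nonconstant, let $F$ be isotone and zero convergent, and let no accelerating device be used. Assume that $\limsup f_k\le f^*$.

1. The algorithm converges if there is a $T\ge0$ such that $N(f_k,T)\ge k$ for all large $k$. For nondecreasing $\{f_k\}$ this condition is also necessary.
2. If $F$ has linear width, the same two statements hold for the condition $\inf_k I(f_k)/k>0$.

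*Proof.* The list $L_k$ is a partition of $X$ into $k$ boxes. Put $P_k=p(f_k,A_k)$. If $P_k\ge-T$, then

$$\overline F(A_k)\le f_k+(T+1)\,w(F(A_k)).\tag{5}$$

So the algorithm converges if $\{P_k\}$ is bounded below.

For nondecreasing estimates the converse also holds. If the algorithm converges, a nonoptimal point lies in only finitely many leading boxes. Hence some box $Z$ stays in the list forever, and $P_k\ge p(f_1,Z)$ for all large $k$. It remains to relate the two conditions to a lower bound on $P_k$.

1. The inequality $p(t,Y)\ge-T$ means $\underline F(Y)-Tw(F(Y))\le t$. By isotonicity it passes from a box to its ancestors. If $P_k<-T$, then only $A_1,\dots,A_{k-1}$ can be counted in $N(f_k,T)$, so $N(f_k,T)<k$. This proves sufficiency. If the estimates are nondecreasing and $P_j\ge-T$ for all $j$, then $A_1,\dots,A_k$ are all counted in $N(f_k,T)$. This proves necessity.

2. If $P_k<0$, then $f_k<f^*$, and $f(x)-f_k\ge a|P_k|\,w(Y)$ for $x\in Y\in L_k$. Integrating over the $k$ boxes gives $I(f_k)\le k(a|P_k|)^{-n}$. This proves sufficiency.

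Conversely, let the estimates be nondecreasing, let $P_j\ge-T$ for all $j$ with some $T\ge0$, and let $f_k<f^*$. By (5),

$$f(x)-f_k\le(T+1)b\,w(A_j)\qquad(x\in A_j,\ j\le k).$$

Lemma 1 now yields $k\le n2^{n+1}((T+1)b)^nI(f_k)$. □

For a nondegenerate problem, integration in polar coordinates around the minimizers shows that $I(f^*-\varepsilon)$ has the exact order $\varepsilon^{-n/2}$ as $\varepsilon\to0$. This gives an explicit threshold.

**Corollary 2.** In the setting of Theorem 2, let the problem be nondegenerate and let $F$ have linear width. Nondecreasing estimates $f_k\le f^*$ give convergence if and only if $f^*-f_k=O(k^{-2/n})$.

### 2.2. Convergence speed with a known minimum

From now on the cut-off test is the only accelerating device, so no derivatives are evaluated. Let $\nu(\varepsilon)$ be the number of iterations $k$ with $\tilde f_k>f^*+\varepsilon$. Maximizing $p$ is the same as minimizing

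$$q(t,Y)=\frac12-p(t,Y)=\frac{m(F(Y))-t}{w(F(Y))}.$$

The rule therefore works with the midpoint of the enclosure, which is usually more accurate than its endpoints.

**Definition 4.** The pair $(f,F)$ is *regular* if

- $f$ has a Lipschitz continuous gradient on $X$,
- $F$ is isotone, zero convergent and of linear width, and
- $m(F(Y))-f(m(Y))=O(w(Y)^2)$ uniformly for $Y\in\mathcal D$.

**Remark 2.** Consider an expression built from sums, products and univariate functions that are $C^2$ on their argument intervals. Its natural interval extension has all these properties, except possibly the lower bound in Definition 2 (compare Chuba and Miller, 1972). Indeed, the endpoints produced by each operation differ by second order terms from those of its linearization at the midpoints of the operands. The range of the linearization is symmetric about the value at those midpoints, and induction over the expression gives the claim. The lower bound can always be enforced by adding $a\,w(Y)[-1,1]$ to $F(Y)$.

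Write $g=f-f^*$. For a regular pair there is an $M>0$ such that every $Y\in\mathcal D$, with $c=m(Y)$ and $w=w(Y)$, satisfies

$$|m(F(Y))-f(c)|\le Mw^2,\tag{6}$$

$$g(c)\le Mw^2\quad\text{if }x^*\in Y,\tag{7}$$

$$g(x)\le2g(c)+Mw^2\quad\text{for all }x\in Y.\tag{8}$$

Here (7) follows from $\nabla f(x^*)=0$. Inequality (8) follows from $g(x)+g(2c-x)=2g(c)+O(w^2)$ and $g(2c-x)\ge0$.

For the original rule $f_k=f^*$, our bound depends on the binary digits of the minimizer.

**Theorem 3.** Let $(f,F)$ be regular, let the problem be nondegenerate with the single global minimizer $x^*$, and let $f_k=f^*$ for all $k$. Assume that the numbers $d_j=\min_i\operatorname{dist}(2^jx_i^*,\mathbb Z)$ are all positive. Then there is a constant $C$ such that

$$\nu(M4^{-\ell})\le C\sum_{j=1}^{\ell}d_j^{-n}\qquad(\ell\ge1).$$

If the coordinates of $x^*$ are nondyadic rationals, then $\nu(\varepsilon)=O(\log(1/\varepsilon))$. For almost every $x^*\in X$, we have $\nu(\varepsilon)=O(\log^{n+\eta}(1/\varepsilon))$ for every $\eta>0$.

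*Proof.* Let $Z_k\in L_k$ contain $x^*$. By (7), it suffices to count the iterations with $h:=w(Z_k)=2^{-j}$ for some $j<\ell$. By (6) and (7),

$$q(f^*,A_k)\le q(f^*,Z_k)\le2Mh/a.$$

With $c=m(A_k)$ and $w=w(A_k)$, this gives $g(c)\le Mw^2+2Mbhw/a$. By nondegeneracy,

$$\|c-x^*\|^2\le C_1w\max\{w,h\}\tag{9}$$

for a constant $C_1$. Note that $\mathcal D$ has $O((1+\rho/w)^n)$ boxes of width $w$ with midpoint within distance $\rho$ of $x^*$.

If $w\ge h$, then (9) leaves $O(1)$ boxes for each of the $\ell$ possible widths. These cases contribute $O(\ell)$ iterations altogether.

If $w<h$, then $c$ is not in the interior of $Z_k$. The vertices of $Z_k$ have coordinates in $(h/2)\mathbb Z$, so $\|c-x^*\|\ge d_{j+1}h/2$. By (9), $h/w\le4C_1d_{j+1}^{-2}$, and there are $O((h/w)^{n/2})$ possible boxes for each such $w$. The geometric sum over $w$ is $O(d_{j+1}^{-n})$. Summing over $j<\ell$ proves the bound, since $d_j<1$.

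For nondyadic rational coordinates the $d_j$ are bounded away from zero, which gives the second statement.

For the last one, let $0<\beta<1$. The integral of $d_j^{-\beta}$ over $x^*\in X$ is finite and independent of $j$. Hence $\sum_jj^{-1/\beta}d_j^{-\beta}<\infty$ for almost every $x^*$, and then

$$\sum_{j\le\ell}d_j^{-n}\le\Big(\sum_{j\le\ell}d_j^{-\beta}\Big)^{n/\beta}=O(\ell^{\,n/\beta^2}).$$

Let $\beta$ tend to 1 along a sequence. □

### 2.3. An adaptive approximation of the global minimum

Section 3 will show that Theorem 3 cannot be freed of its exceptional minimizers. Theorem 1, however, leaves us free to choose the estimate in most iterations. The following rule uses this freedom, and it requires neither $f^*$ nor the constants $a$, $b$, $M$.

**Rule E.** Start with $K:=K_0$ for an arbitrary $K_0>0$, and with $h:=1$, $s:=-\infty$. For odd $k$ set $f_k:=\underline f_k$. For even $k$ do the following.

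(a) If $\tilde f_k<s$, *restart*: set $K:=2K$, $h:=1$, $s:=-\infty$. The list is kept.

(b) Set $t:=\tilde f_k-Kh^2$ and $s:=\max\{s,t\}$.

(c) If $q(t,Y)\le Kh$ for some $Y\in L_k$, set $f_k:=t$. Otherwise set $f_k:=\underline f_k$ and $h:=h/2$.

The value $t$ is meant to lie slightly below $f^*$. A restart occurs when a function value shows that an earlier $t$ was too high.

**Theorem 4.** Let $(f,F)$ be regular, and let the estimates follow Rule E.

1. The algorithm converges, and only finitely many restarts occur. None occurs if $K_0\ge2MR^2$, where $R=\max\{1,4/a\}$.
2. Let $k_0$ be the iteration of the last restart, or $k_0=1$ if there is none. For every $\varepsilon>0$,
$$\nu(\varepsilon)\le k_0+C\,J(\varepsilon),\qquad J(\varepsilon)=\int_X\frac{dx}{(f(x)-f^*+\varepsilon)^{n/2}},$$
where $C$ depends only on $n,a,b,M$ and $K_0$.
3. For every $\varepsilon>0$, the number of iterations with $\underline f_k<f^*-\varepsilon$ is at most twice as large as under any other selection rule.

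*Proof.* 1. Convergence and $\tilde f_k\to f^*$ follow from Theorem 1, because $f_k\le f^*$ for odd $k$.

Choose nested boxes $Z_k\in L_k$ containing $x^*$. Suppose that $K\ge2MR^2$ at the start or after a restart. We claim that $w(Z_k)\le Rh$ holds as long as $K$ is unchanged. This is true for $h=1$, and it has to be checked only when $h$ is halved. At that moment $q(t,Z_k)>Kh$. By (6), (7) and $\tilde f_k\ge f^*$,

$$Kha\,w(Z_k)<m(F(Z_k))-t\le2MR^2h^2+Kh^2\le2Kh^2.$$

Thus $w(Z_k)<2h/a\le Rh/2$, which proves the claim.

By (7), every value $t$ computed with this $K$ satisfies $t\le f^*+MR^2h^2-Kh^2\le f^*$. Hence $s\le f^*$, and no further restart occurs. In particular, $K$ never exceeds $\max\{K_0,4MR^2\}$.

2. Let $K$ have its final value, which may be smaller than $2MR^2$. Consider an even $k\ge k_0$ with $\tilde f_k>f^*+\varepsilon$, and the values $t,h$ in its step (b). No restart follows, so $t\le\tilde f_j$ for all even $j>k$. Since $\tilde f_j\to f^*$, we obtain

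$$t\le f^*,\qquad\varepsilon<\tilde f_k-f^*\le Kh^2.\tag{10}$$

Suppose that the first case of (c) applies. Put $c=m(A_k)$, $w=w(A_k)$ and $D=2M+Kb^2$. From $q(t,A_k)\le Kh$ and (6),

$$f(c)-t\le Mw^2+Kbhw\le\tfrac12Dw^2+\tfrac12Kh^2.$$

The value $f(c)$ has already been computed, so $f(c)-t\ge\tilde f_k-t=Kh^2$. Together these give

$$Kh^2\le f(c)-t\le Dw^2.$$

By (10), both $\varepsilon$ and $g(c)$ are at most $Dw^2$. By (8), $g+\varepsilon\le(3D+M)w^2$ on $A_k$. Lemma 1 bounds the number of these iterations by $n2^{n+1}(3D+M)^{n/2}J(\varepsilon)$.

The iterations in which the second case applies have distinct values of $h$. To each of them assign a box of $\mathcal D$ of width $h$ containing $x^*$. By (7), (8) and (10), $g+\varepsilon\le(3M+K)h^2$ on this box. Lemma 1 bounds their number by $n2^{n+1}(3M+K)^{n/2}J(\varepsilon)$.

At least $(\nu(\varepsilon)-k_0)/2$ of the indices from $k_0$ to $\nu(\varepsilon)$ are even, and the bound follows.

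3. Let $\mathcal B$ be the finite set of boxes $Y\in\mathcal D$ with $\underline F(Y)<f^*-\varepsilon$. It contains the ancestors of its members, and no member can be cut off. So, under any rule, $\underline f_k<f^*-\varepsilon$ holds exactly until all members have been bisected. This takes at least $|\mathcal B|$ iterations. Under Rule E, every odd iteration until then bisects a member. □

The last argument is the familiar one for the optimality of best-first selection (Berner, 1996).

We always have $J(\varepsilon)\le\varepsilon^{-n/2}$. For nondegenerate problems, polar coordinates give $J(\varepsilon)=O(\log(1/\varepsilon))$.

**Corollary 3.** For a regular pair and a nondegenerate problem, Rule E gives $\tilde f_k-f^*=O(e^{-\gamma k})$ with some $\gamma>0$, wherever the minimizers lie.

**Remark 3.** The index $k_0$ does not depend on $\varepsilon$, but we give no uniform bound for it when $K_0<2MR^2$. Also, Corollary 3 concerns only the upper bound. The verified lower bound remains subject to the cluster effect (Du and Kearfott, 1994) under every selection rule; see (13) below.

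## 3. Comparison on a test problem

We now compare Rule E analytically with all estimates admitted by (2) or (3), including those computed during the run. Let $n\ge2$ and

$$f(x)=\sum_{i=1}^n(x_i^2-2z_ix_i+z_i^2)+(x_1-z_1)^3,\tag{11}$$

where

$$z_1=\frac5{16}+\sum_{i\ge3}2^{-i!},\qquad z_2=\dots=z_n=\frac13 .$$

Since $0.32<z_1<1/3$, the function is strictly convex on $X$, and $f(x)\ge\frac23\|x-z\|^2$. Thus $x^*=z$, $f^*=0$, and the problem is nondegenerate.

Let $F$ be the natural interval extension of (11), with powers evaluated by their exact ranges. For a box $Y$ with midpoint $c$ and edge radii $r_i$, put $\xi_i=c_i-z_i$. Then $m(F(Y))=\sum u_i$ and $w(F(Y))=\sum v_i$, where

$$u_i=\xi_i^2+r_i^2,\qquad v_i=4(c_i+z_i)r_i\qquad(i\ge2),$$

$$u_1=\xi_1^2+r_1^2+\xi_1^3+3\xi_1r_1^2,\qquad v_1=4(c_1+z_1)r_1+6\xi_1^2r_1+2r_1^3.$$

The pair is regular, with $a=1/2$.

For $Y\in\mathcal D$, the coordinate $c_i$ is an integer multiple of $r_i$, and $1/r_i$ is a power of two. Hence

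$$|\xi_i|\ge r_i/3\qquad(i\ge2),\tag{12}$$

with equality if the $i$-th edge contains $1/3$.

**Theorem 5.** On problem (11), with the cut-off test as the only device, the following hold.

1. If $f_k\ge f^*$ for all large $k$, in particular under (2), then for every $\eta>0$ we have $\tilde f_k-f^*\ge k^{-2/n-\eta}$ for infinitely many $k$.
2. Under (3), which includes the Moore–Skelboe rule, there is a $\gamma>0$ such that $\tilde f_k-f^*\ge\gamma k^{-4/n}$ for all $k$.
3. Under Rule E, $\tilde f_k-f^*=O(e^{-\gamma k})$ for some $\gamma>0$.

*Proof.* 1. We show that at infinitely many scales the algorithm explores the wrong side of a bisection plane for a long time. For a large integer $j$ put

$$\tau=\frac5{16}+\sum_{i=3}^j2^{-i!},\qquad 2r=2^{-j!},\qquad\delta=z_1-\tau .$$

Asymptotic notation refers to $j\to\infty$. Since $(2r)^{j+1}\le\delta\le2(2r)^{j+1}$, we have $\delta=o(r^2)$ and $r=\delta^{o(1)}$.

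Let $Q\in\mathcal D$ be the cube of edge $4r$ containing $z$. As $\tau$ is an odd multiple of $2r$, the halves $Y$ and $Z$ of $Q$ have the first edges $[\tau-2r,\tau]$ and $[\tau,\tau+2r]$. The point $z$ lies in $Z$, at distance $\delta$ from its boundary.

*The box $Z$.* Consider a box of $\mathcal D$ inside $Q$ whose $i$-th edge contains $1/3$, where $i\ge2$. By (12), its ratio $u_i/v_i$ is $(5/12+o(1))r_i$. For $Z$ these $n-1$ ratios have the common value $(5/6+o(1))r$, while

$$u_1/v_1=(1/(4z_1)+o(1))r,\qquad 0.75<1/(4z_1)<0.79.$$

The number $\theta=q(0,Z)$ is a weighted mean of the $n$ ratios. Therefore

$$r/2<\theta\le u_i(Z)/v_i(Z)=(5/6+o(1))r\qquad(i\ge2).$$

Put $\Delta_i=u_i-\theta v_i$. A box $W$ has $q(0,W)<\theta$ exactly if $\sum\Delta_i(W)<0$. Moreover $\sum\Delta_i(Z)=0$, and $\Delta_i(Y)=\Delta_i(Z)\ge0$ for $i\ge2$.

*The box $Y$.* The values of $\xi_1$ for $Z$ and $Y$ are $r-\delta$ and $-r-\delta$. Hence

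$$u_1(Z)-u_1(Y)=8r^3-4r\delta+6r\delta^2=(8+o(1))r^3,$$

$$v_1(Z)-v_1(Y)=8r^2-24r^2\delta=(8+o(1))r^2 .$$

It follows that $w(F(Y))<w(F(Z))$ and $\Delta_1(Y)<\Delta_1(Z)$. Thus $q(0,Y)<\theta$.

*A chain inside $Y$.* Follow the boxes of $\mathcal D$ in $Y$ that contain $(\tau,1/3,\dots,1/3)$, down to the cube $W_0$ whose radius lies in $[\delta,2\delta)$.

Once an edge $i\ge2$ of $Y$ has been halved, $u_i/v_i\le(5/12+o(1))r<\theta$, so $\Delta_i<0$. Until the first edge is halved, nonnegative terms of the negative sum $\sum\Delta_i(Y)$ are therefore replaced by negative ones.

The first edge is halved only after all the others. From then on $\delta\le r_1\le r/2$ and $\xi_1=-r_1-\delta<0$. So $u_1\le r_1(r+3\delta)$ and $v_1\ge(8z_1-o(1))r_1$. This gives $u_1/v_1<r/2<\theta$, and all the $\Delta_i$ are negative. Hence $q(0,W)<\theta$ along the whole chain.

*The subboxes of $W_0$.* For $W\subseteq W_0$ we have $m(F(W))=O(\delta^2)$ and $w(F(W))\ge w(W)/2$. So $q(0,W)<\theta$ whenever $w(W)\ge C\delta^2/r$, with $C$ depending only on $n$.

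Let $\mathcal S$ consist of these boxes of $\mathcal D$ and of the chain. The cube $W_0$ has edge at least $2\delta$, so $|\mathcal S|$ is at least a constant multiple of $(r/\delta)^n=\delta^{-n+o(1)}$. The parent of every member other than $Y$ is again a member.

*The run of the algorithm.* No $W\in\mathcal S$ can be cut off, since $q(0,W)<1/2$ implies $\underline F(W)<0$. By isotonicity, $w(F(W))\le w(F(Y))<w(F(Z))$. So for every $t\ge0$,

$$q(t,W)=q(0,W)-\frac{t}{w(F(W))}<q(0,Z)-\frac{t}{w(F(Z))}=q(t,Z).$$

For large $j$, the cube $Q$ can be bisected only after the last negative estimate. From its bisection on, the list contains a member of $\mathcal S$ until all members have been selected. Consequently $Z$ is not selected in the first $k=|\mathcal S|$ iterations.

Every box generated up to then either contains $Z$ or does not meet its interior. In both cases its midpoint is at distance at least $\delta$ from $z$; in the first case this follows from (12). Hence

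$$\tilde f_k\ge\tfrac23\delta^2\ge k^{-2/n-o(1)} .$$

Since $k\to\infty$ with $j$, part 1 follows.

2. Put $e_k=-\underline f_k$. Below, the $\gamma_i$ are positive constants.

For small $w$, a cube of $\mathcal D$ with edge $w$ and midpoint within $\gamma_1\sqrt w$ of $z$ has $m(F)\le w/8$. Thus it has $\underline F\le-w/8$. There are at least $\gamma_2w^{-n/2}$ such cubes. Choose $w$ of order $k^{-2/n}$ so that there are at least $k$ of them. One of them has not been bisected before iteration $k$. Neither it nor its ancestors can be cut off, so it lies in a box of $L_k$. By isotonicity, for any selection rule,

$$e_k\ge\gamma_3k^{-2/n}.\tag{13}$$

By Corollary 1, $\tilde f_k\to0$. The width $h_k$ of the box of $L_k$ containing $z$ then tends to zero. Otherwise one such box would stay in the list forever. Since $z$ has no dyadic coordinate, all midpoints would then keep a positive distance from $z$.

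By (6) and (7), $e_k\ge h_k/4-2Mh_k^2$ and $\tilde f_k\le Mh_k^2$. So $\tilde f_k=o(e_k)$, and (3) gives $f_k\le-(1-\lambda)e_k/2$ for large $k$.

Since $f_k\ge\underline f_k$, we have $p(f_k,A_k)\ge0$, that is, $\underline F(A_k)\le f_k$. Also $\overline F(A_k)\ge0$. Therefore $b\,w(A_k)\ge(1-\lambda)e_k/2$ for large $k$, and (13) yields $w(A_k)\ge\gamma_4k^{-2/n}$ for all $k$.

Every box generated before iteration $k$ thus has $r_2\ge\gamma_4k^{-2/n}/4$. Now (12) and $f(x)\ge\frac23\|x-z\|^2$ prove part 2.

3. This is Corollary 3. □

A uniform grid of $k$ points has error $O(k^{-2/n})$ on this problem. So even with the exact minimum as its estimate, the algorithm attains no better exponent than grid search along an infinite sequence of iterations. Any better exponent requires infinitely many estimates below $f^*$, which (2) excludes.

## 4. Summary and conclusions

With the cut-off test, $\liminf f_k\le f^*$ is the exact condition under which a sequence of estimates gives convergence for all problems with minimum $f^*$ and a zero convergent inclusion function. Without accelerating devices, Theorem 2 decides convergence problem by problem for nondecreasing estimates $f_k\le f^*$. For other sequences with $\limsup f_k\le f^*$ it gives only a sufficient condition.

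The wider class of admissible estimates contains faster methods. For regular pairs, Rule E makes the upper bound converge linearly on every nondegenerate problem. Its lower bound needs at most twice the least possible number of iterations. Neither of the earlier conditions allows linear convergence on problem (11).

The speed results count iterations of the derivative free algorithm in exact arithmetic. They do not cover the cost of list handling or the effect of the derivative based tests, and Rule E has not been tested numerically.
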